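\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\diff}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\dto}{\rightsquigarrow}

\title{A short proof of the asymptotic expansion of the
mean absolute deviation about the mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Segers (2014) obtained an almost sure expansion of the sample mean absolute
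deviation for every stationary, ergodic sequence with a finite mean. We prove
it in the same generality by placing one difference quotient between two
ergodic averages. There is no remainder to estimate, and an atom at the mean
needs no separate treatment. Standard limit theorems for sums then give the
limit laws for strongly mixing sequences under the Doukhan--Massart--Rio
condition, and for independent samples with balanced, regularly varying tails
of index $\alpha\in(1,2)$. In the latter case we correct the parameters of the
stable limit.
\par\medskip
\noindent\emph{Key words:} convexity; difference quotient; dispersion; ergodic
theorem; stable distribution; strong mixing.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $X_1,X_2,\ldots$ have a common distribution function $F$ with finite mean
$\mu$, and let $\bar X_n$ be the average of the first $n$ of them. The mean
absolute deviation $\theta=\E|X_1-\mu|$ has two natural estimators,
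\[
  \hat\theta_n=\frac1n\sum_{i=1}^n|X_i-\bar X_n|,
  \qquad
  \tilde\theta_n=\frac1n\sum_{i=1}^n|X_i-\mu|,
\]
of which only the first can be used when $\mu$ is unknown. The second is an
ordinary average, to which limit theorems for sums apply. The problem is
therefore to describe the difference
\[
  \Delta_n=\hat\theta_n-\tilde\theta_n .
\]

For independent observations with finite variance, several methods are
available. An early treatment is that of \citet{gastwirth}, and
\citet{baburao} obtain finer expansions when $F$ is smooth at $\mu$.
\citet{pollard89} and \citet[Example~19.25]{vdv} use asymptotic equicontinuity
of an empirical process, as do the recent notes of \citet[Example~1.5]{sen}.
\citet{shapiro} treats the absolute semideviation, which equals $\theta/2$, by
a minimax representation and an infinite-dimensional delta method.

The main result of \citet[Lemma~2.1]{segers} needs neither independence, nor a
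second moment, nor continuity of $F$. Put
\[
  b=\Pr[X_1<\mu]-\Pr[X_1>\mu],\qquad q=\Pr[X_1=\mu].
\]
The result says that if the sequence is stationary and ergodic, then almost
surely
\begin{equation}
\label{eq:expansion}
  \Delta_n=b\,(\bar X_n-\mu)+q\,|\bar X_n-\mu|+o\bigl(|\bar X_n-\mu|\bigr),
  \qquad n\to\infty.
\end{equation}
Segers splits the sample according to whether an observation lies strictly
between $\mu$ and $\bar X_n$. The observations outside this random interval
satisfy an exact identity, with a term for the sign and a term for the atom.
Those inside produce a remainder made of three sums, which is bounded in terms
of their number. A further argument shows that this number is $o(n)$. We know
of no other proof in the literature at this level of generality. In their
extension to higher absolute moments, \citet[Proposition~8]{bk} quote Segers's
lemma for the first moment.

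Another possible route starts from the identity
\[
  \Delta_n=\int_\mu^{\bar X_n}\bigl(2\hat F_n(x)-1\bigr)\,\diff x,
  \qquad
  \hat F_n(x)=\frac1n\sum_{i=1}^n\ind(X_i\le x),
\]
an averaged form of the one used by \citet{knight}. The Glivenko--Cantelli
theorem for ergodic sequences then gives \eqref{eq:expansion}. But this moves
the work into the proof of uniform convergence, with its grid of quantiles and
its separate control of left limits at the atoms.

The proof in Section~\ref{sec:expansion} uses one pointwise inequality and the
ergodic theorem. By symmetry, only the case $\bar X_n>\mu$ matters. In that
case the two leading terms of \eqref{eq:expansion} merge, and the assertion is
simply that $\Delta_n/(\bar X_n-\mu)$ tends to $2F(\mu)-1$. We bound this
quotient directly from both sides. The partition, the remainder and the
counting argument all disappear, and no uniform convergence is needed.

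The ingredients are classical. The inequality is the bound on the slope of a
chord of a convex function. The idea that convexity makes pointwise
convergence sufficient is found in \citet[Sections~10 and~24]{rockafellar}
and, in statistics, in \citet{pollard91}. Replacing a random endpoint by a
fixed one at distance $\delta$ is also the last step of Segers's proof. Our
contribution is to apply that step to the quotient itself, which makes the
preceding steps unnecessary.

Section~\ref{sec:weak} derives the limit laws in the two settings that Segers
considers. It is included for completeness and rests, as his derivation does,
on known limit theorems for sums. His formula for the stable limit needs two
corrections, explained in Remark~\ref{rem:constants}.

\section{Asymptotic expansion}
\label{sec:expansion}

We use Birkhoff's theorem \citep[Theorem~10.6]{kallenberg}: if $(X_i)_{i\ge1}$
is strictly stationary and ergodic and $f(X_1)$ is integrable, then
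$n^{-1}\sum_{i=1}^nf(X_i)\to\E f(X_1)$ almost surely. If the mean $\mu$ is
finite, it follows that, on a single event of probability one,
\begin{equation}
\label{eq:ergodic}
  \bar X_n\to\mu
  \qquad\text{and}\qquad
  \hat F_n(\mu+\delta)\to F(\mu+\delta)
  \quad\text{for all rational }\delta\ge0.
\end{equation}

\begin{theorem}[Segers]
\label{thm:main}
If $(X_i)_{i\ge1}$ is stationary and ergodic and $\E|X_1|<\infty$, then
\eqref{eq:expansion} holds almost surely.
\end{theorem}

\begin{proof}
Translate so that $\mu=0$. If $\bar X_n=0$, then $\Delta_n=0$. Replacing every
$X_i$ by $-X_i$ preserves the hypotheses and leaves $\Delta_n$, $b\bar X_n$
and $q|\bar X_n|$ unchanged. So it suffices to show that, almost surely,
$\Delta_n/\bar X_n\to b+q=2F(0)-1$ along the indices $n$ with $\bar X_n>0$,
if there are infinitely many of them.

For $0<h\le\delta$ and all real $x$,
\[
  2\cdot\ind(x\le0)-1
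  \;\le\;\frac{|x-h|-|x|}{h}\;\le\;
  2\cdot\ind(x\le\delta)-1,
\]
because the quotient lies in $[-1,1]$, equals $1$ for $x\le0$, and equals $-1$
for $x>\delta$. Work on the event \eqref{eq:ergodic} and fix a rational
$\delta>0$. For all large $n$ with $\bar X_n>0$, we may take $h=\bar X_n$ and
average over $x=X_1,\ldots,X_n$:
\[
  2\hat F_n(0)-1\;\le\;\frac{\Delta_n}{\bar X_n}\;\le\;2\hat F_n(\delta)-1.
\]
The bounds tend to $2F(0)-1$ and $2F(\delta)-1$. Since $F$ is
right-continuous, letting $\delta\downarrow0$ completes the proof.
\end{proof}

\section{Limit distributions}
\label{sec:weak}

Write $\dto$ for convergence in distribution as $n\to\infty$. Suppose that the
hypotheses of Theorem~\ref{thm:main} hold and that, for some constants
$r_n>0$,
\begin{equation}
\label{eq:joint}
  (Y_n,Z_n):=r_n\bigl(\bar X_n-\mu,\ \tilde\theta_n-\theta\bigr)\dto(Y,Z).
\end{equation}
The theorem gives
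$r_n(\hat\theta_n-\theta)=Z_n+bY_n+q|Y_n|+\varepsilon_n|Y_n|$, where
$\varepsilon_n\to0$ almost surely. The last term tends to zero in probability
because $(Y_n)$ is tight. Hence, by continuous mapping,
\begin{equation}
\label{eq:limit}
  r_n(\hat\theta_n-\theta)\dto Z+bY+q|Y|.
\end{equation}
The sequences in both settings below are ergodic, so only \eqref{eq:joint} has
to be checked.

\subsection{Strong mixing, finite variance}

For a stationary sequence $(X_i)_{i\in\ZZ}$ and $n\ge0$, let $\alpha_n$ be the
supremum of $|\Pr(A\cap B)-\Pr(A)\Pr(B)|$ over $A\in\sigma(X_i:i\le0)$ and
$B\in\sigma(X_i:i\ge n)$. Strong mixing means that $\alpha_n\to0$. For $0<u<1$
and a random variable $W$, put
\[
  \alpha^{-1}(u)=\#\{n\ge0:\alpha_n>u\},
  \qquad
  Q_W(u)=\inf\{t\ge0:\Pr[|W|>t]\le u\}.
\]
This is the meaning of `quantile function' in \citet{dmr}, and we read the
condition in \citet[Proposition~3.1]{segers}, which is taken from that paper,
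in the same sense.

We need two published results. By \citet[Theorem~1.1]{rio}, if $f(X_0)$ and
$g(X_0)$ are square integrable, then
\begin{equation}
\label{eq:rio}
  \bigl|\cov\bigl(f(X_0),g(X_n)\bigr)\bigr|
  \le2\int_0^{2\alpha_n}Q_{f(X_0)}(u)\,Q_{g(X_0)}(u)\,\diff u.
\end{equation}
By \citet[Theorem~1]{dmr}, if $(X_i)$ is strongly mixing, $W_i=f(X_i)$ is
centred, and $\int_0^1\alpha^{-1}(u)\,Q_{W_0}(u)^2\,\diff u<\infty$, then
\begin{equation}
\label{eq:dmr}
  \frac1{\sqrt n}\sum_{i=1}^nW_i
  \dto N\Bigl(0,\sum_{i\in\ZZ}\cov(W_0,W_i)\Bigr).
\end{equation}
Normal laws are allowed to be degenerate.

\begin{proposition}
\label{prop:mixing}
Suppose that $(X_i)_{i\in\ZZ}$ is stationary and strongly mixing, that
$\E X_0^2<\infty$, and that
$\int_0^1\alpha^{-1}(u)\,Q_{X_0}(u)^2\,\diff u<\infty$. Then \eqref{eq:limit}
holds with $r_n=\sqrt n$ and with $(Y,Z)$ a centred Gaussian vector whose
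covariances are the absolutely convergent series
\begin{align*}
  \var(Y)&=\sum_{i\in\ZZ}\cov(X_0,X_i),\\
  \var(Z)&=\sum_{i\in\ZZ}\cov\bigl(|X_0-\mu|,|X_i-\mu|\bigr),\\
  \cov(Y,Z)&=\sum_{i\in\ZZ}\cov\bigl(X_0,|X_i-\mu|\bigr).
\end{align*}
\end{proposition}

\begin{proof}
Leave aside the trivial case where $X_0=0$ almost surely. Then $Q_{X_0}$ is
bounded away from zero near $u=0$, while $\alpha^{-1}$ is finite and
nonincreasing. It follows that $\alpha^{-1}$ is integrable, and so
\[
  I=\int_0^1\alpha^{-1}(u)\,\bigl(1+Q_{X_0}(u)\bigr)^2\,\diff u<\infty.
\]
Every linear combination $f$ of $x-\mu$ and $|x-\mu|-\theta$ satisfies
$|f(x)|\le C_f(1+|x|)$ for some constant $C_f$, and hence
$Q_{f(X_0)}\le C_f(1+Q_{X_0})$. For two such combinations $f$ and $g$,
inequality \eqref{eq:rio} and the monotonicity of $Q_{X_0}$ give
\[
  \sum_{n\ge0}\bigl|\cov\bigl(f(X_0),g(X_n)\bigr)\bigr|
  \le4C_fC_g\sum_{n\ge0}\int_0^{\alpha_n}(1+Q_{X_0})^2\,\diff u
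  =4C_fC_g\,I.
\]
Thus the series converge absolutely. Moreover, \eqref{eq:dmr} applies to every
such $f$, and the Cram\'er--Wold device gives \eqref{eq:joint}.
\end{proof}

\begin{corollary}
For an independent, identically distributed sequence with finite variance,
\eqref{eq:limit} holds with $r_n=\sqrt n$ and with $(Y,Z)$ a centred Gaussian
vector having the covariance matrix of $(X_1,|X_1-\mu|)$.
\end{corollary}

\begin{proof}
Here \eqref{eq:joint} is the classical bivariate central limit theorem.
\end{proof}

\subsection{Independent sampling, infinite variance}

Let the $X_i$ be independent and identically distributed. Suppose that, for
all large $x$,
\begin{equation}
\label{eq:tails}
  \Pr[X_1>x]=p\,x^{-\alpha}L(x),
  \qquad
  \Pr[X_1<-x]=(1-p)\,x^{-\alpha}L(x),
\end{equation}
where $1<\alpha<2$, $0\le p\le1$, and $L$ is positive and slowly varying, that
is, $L(xy)/L(x)\to1$ as $x\to\infty$ for each $y>0$. The mean is then finite
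and the variance infinite. Put $a_n=\inf\{x>0:\Pr[|X_1|>x]\le1/n\}$, so that
$n\Pr[|X_1|>a_nx]\to x^{-\alpha}$ for $x>0$, and define
\[
  \psi(s)=\int_0^\infty\bigl(e^{\ii sx}-1-\ii sx\bigr)\,
  \alpha x^{-\alpha-1}\,\diff x.
\]

We use the classical stable limit theorem
\citep[Section~XVII.5]{feller} in the following form. Let the $W_i$ be
independent and identically distributed, with
\begin{equation}
\label{eq:Wtails}
  \lim_{x\to\infty}\frac{\Pr[\pm W_1>x]}{\Pr[|X_1|>x]}=c_\pm,
  \qquad 0<c_++c_-<\infty.
\end{equation}
Then $a_n^{-1}\sum_{i=1}^n(W_i-\E W_1)$ converges in distribution to the
centred stable law whose L\'evy measure has tails $c_\pm x^{-\alpha}$. Its
characteristic function is $\exp\{c_+\psi(s)+c_-\psi(-s)\}$.

To evaluate $\psi$, integrate by parts twice to get
\[
  \int_0^\infty(e^{-zx}-1+zx)\,\alpha x^{-\alpha-1}\,\diff x
  =\frac{\Gamma(2-\alpha)}{\alpha-1}\,z^\alpha,\qquad z>0.
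\]
This extends to $\operatorname{Re}z\ge0$ by analyticity and continuity. Taking
$z=-\ii s$ gives
\begin{equation}
\label{eq:psi}
\begin{split}
  \psi(s)&=-K_\alpha|s|^\alpha\bigl(1-\ii\sign(s)\tan(\pi\alpha/2)\bigr),\\
  K_\alpha&=\frac{\Gamma(2-\alpha)}{\alpha-1}\,|\cos(\pi\alpha/2)|.
\end{split}
\end{equation}

\begin{proposition}
\label{prop:stable}
For an independent, identically distributed sequence satisfying
\eqref{eq:tails},
\[
  \frac n{a_n}(\hat\theta_n-\theta)\dto(1+b)\,U+(1-b)\,V+q\,|U-V|,
\]
where $U$ and $V$ are independent, with characteristic functions $e^{p\psi}$
and $e^{(1-p)\psi}$. If $F$ is continuous at $\mu$, then the limit $S$ is
stable, with
\begin{align*}
  \E e^{\ii sS}
  &=\exp\bigl\{-\sigma^\alpha|s|^\alpha
    \bigl(1-\ii\sign(s)\tan(\pi\alpha/2)\bigr)\bigr\},\\
  \sigma^\alpha
  &=2^\alpha K_\alpha
    \bigl\{p\,\Pr[X_1<\mu]^\alpha+(1-p)\,\Pr[X_1>\mu]^\alpha\bigr\}.
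\end{align*}
\end{proposition}

\begin{proof}
Write $x^\pm=\max(\pm x,0)$. Both $(X_1-\mu)^+$ and $(X_1-\mu)^-$ have mean
$\theta/2$. Set
\[
  (U_n,V_n)=\frac1{a_n}\sum_{i=1}^n
  \bigl((X_i-\mu)^+-\theta/2,\ (X_i-\mu)^--\theta/2\bigr).
\]
For nonzero $s$ and $t$, let $W_i=s(X_i-\mu)^++t(X_i-\mu)^-$. At most one of
the two terms is nonzero, and a shift does not change the asymptotic behaviour
of a regularly varying tail. So \eqref{eq:Wtails} holds with
$c_\pm=p(s^\pm)^\alpha+(1-p)(t^\pm)^\alpha$. Therefore $sU_n+tV_n$ converges
in distribution and, by \eqref{eq:psi},
\[
  \E e^{\ii(sU_n+tV_n)}\to e^{c_+\psi(1)+c_-\psi(-1)}
  =e^{p\psi(s)+(1-p)\psi(t)}.
\]
The choices $(s,t)=(1,\pm1)$ show that $(U_n,V_n)$ is tight. The
characteristic function of any subsequential limit agrees with that of $(U,V)$
for $st\ne0$, and hence everywhere by continuity. Thus $(U_n,V_n)\dto(U,V)$.
This gives \eqref{eq:joint} with $r_n=n/a_n$, $Y=U-V$ and $Z=U+V$, and
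\eqref{eq:limit} is the first assertion.

If $q=0$, then $1+b=2\Pr[X_1<\mu]$ and $1-b=2\Pr[X_1>\mu]$. The second
assertion follows from \eqref{eq:psi} and the independence of $U$ and $V$.
\end{proof}

\begin{remark}
\label{rem:constants}
The case $q=0$ is Proposition~3.3 of \citet{segers}, with two corrections.
That statement divides by $K_\alpha$ in the formula for $\sigma^\alpha$,
whereas \eqref{eq:psi} shows that one must multiply. It also has the kernel
$e^{-\ii sx}$ in the characteristic function, whereas the stated right-hand
side belongs to $e^{\ii sx}$. Neither point affects the expansion or the rate
of convergence. The case $q>0$ makes explicit the limit indicated in
Remark~3.5 of that paper.
\end{remark}

\end{document}
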